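# Mixing or determinism for spatial linear processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize the linear processes on $\mathbb Z^N$ that satisfy the mixing condition of nonparametric spatial statistics, in which the dependence between two sets of sites is bounded by the size of the smaller set times a function of their distance that tends to zero. The coefficients need only be square summable. The innovations have finite variance and a density whose Hellinger modulus $\Phi$ obeys a mild scaling condition, which allows jumps and poles. Such a process is either mixing, even in the sense of absolute regularity, or can be recovered exactly from its values outside any finite set. Mixing holds if and only if the transfer function is a non-zero trigonometric polynomial divided by a Fourier series whose coefficients satisfy $\sum\Phi(v_s)<\infty$. This agrees with the classical Gaussian criterion for all filters exactly when the Fisher information is finite. Rates of mixing are not studied.

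*Keywords:* absolute regularity; entropy; Hellinger distance; interpolation; mixing; spatial process

## 1. Introduction

Limit theorems for nonparametric estimators based on lattice data usually assume mixing, whereas the models fitted to such data are usually linear. This paper determines which linear models are mixing.

Consider the spatial linear process

$$X_i:=\sum_{s\in\mathbb Z^N}\psi_sZ_{i-s},\qquad i\in\mathbb Z^N,\quad N\ge1,\tag{1.1}$$

with independent and identically distributed (i.i.d.) innovations $Z_s$. For $S\subset\mathbb Z^N$, write $X_S:=(X_i)_{i\in S}$ and let $\mathcal F_S$ be the completed sigma-field that it generates. Put

$$\alpha(S,T):=\sup\{|P(A\cap A')-P(A)P(A')|:A\in\mathcal F_S,\ A'\in\mathcal F_T\}.$$

Let $\beta(S,T)$ be the total variation distance between the law of $(X_S,X_T)$ and the product of its marginals, so that $2\alpha\le\beta\le1$. We call $X$ *mixing* if, for some function $\varphi$ decreasing to zero,

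$$\alpha(S,T)\le\min(|S|,|T|)\,\varphi(\operatorname{dist}(S,T))\quad\text{for all finite }S,T.\tag{1.2}$$

This is the condition of Tran (1990) with the weight $\min(|S|,|T|)$. We call $X$ *$\beta$-mixing* if (1.2) holds with $\beta$ in place of $\alpha$. Without a weight, the latter property would force $m$-dependence (Bradley 1989).

The tail sigma-field is $\mathcal T:=\bigcap\mathcal F_{B^c}$, where $B$ runs over finite sets. We call $X$ *deterministic* if every $X_i$ is $\mathcal T$-measurable. Throughout, $\ell^p$ consists of real arrays indexed by $\mathbb Z^N$, and $\hat u(\omega):=\sum_su_se^{\mathrm is\cdot\omega}$. Euclidean and $\ell^2$ norms are written $\|\cdot\|$. The positive constants $C$ and $c$ may change from line to line.

Hallin, Lu and Tran (2001) saw no practical way to check mixing for (1.1), and therefore developed density estimation without it. Wang and Woodroofe (2014) and El Machkouri (2014) took the same route. Sufficient conditions for mixing were given by Gorodetskii (1977), Withers (1981) and Pham and Tran (1985) for time series, and by Doukhan and Guyon (1991) for fields; see also Doukhan (1994). They combine smoothness of the innovation density with invertibility and decay of the filter.

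An exact answer is classical for Gaussian fields, where the question is one of linear interpolation (Kolmogorov 1941; Rozanov 1967). There the tail is trivial if and only if $\hat q/\hat\psi\in L^2$ for some non-zero trigonometric polynomial $\hat q$. Lyons and Steif (2003) found a similar criterion for determinantal fields, and Lachièze-Rey (2025) gives recent developments of the linear theory.

Our aim is an exact answer for non-Gaussian innovations, with no assumption of causality, invertibility or short memory. Theorem 2.1 gives a necessary and sufficient condition for mixing and shows that determinism is the only alternative. Theorem 2.2 identifies the part of a finite block that is determined by the rest of the field. Both require finite variance and a density satisfying Assumption 2 below. To our knowledge, they are new even for $N=1$.

Covariances do not decide the matter. We exhibit an uncorrelated field with gamma innovations that is mixing when the shape parameter exceeds $4/3$ and deterministic otherwise. One-sided prediction of a time series behaves differently: for innovations of finite entropy, nonlinear methods improve on linear ones by at most a constant factor (Kanter 1979).

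Several earlier ideas enter the proofs. Hellinger sums decide whether a fixed translate of a product measure is singular (Kakutani 1948; Shepp 1965; Chatterji and Mandrekar 1977). Our translates depend on the field itself, and we handle them by adapting the treatment of Bayes estimators in Ibragimov and Has'minskii (1981). The use of entropy to prove tail triviality goes back to Rokhlin and Sinai (1961). Our version needs no ordering of the sites and rests on an inequality of Zamir and Feder (1993).

Section 2 contains the assumptions, the results and some examples. Section 3 describes the perturbation on which the proof of mixing is based. The theorems are proved in Section 4, with the longer computations left to the Appendix.

## 2. Assumptions and main results

***Assumption 1.*** *The array $\psi$ is a non-zero element of $\ell^2$. The $Z_s$ have mean zero, variance one and a density $g$.*

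Define the Hellinger modulus of $g$ and the associated sequence space by

$$\Phi(t):=\int\big(\sqrt{g(x+t)}-\sqrt{g(x)}\big)^2dx,\qquad \ell^\Phi:=\Big\{v\in\ell^2:\sum_s\Phi(v_s)<\infty\Big\}.$$

***Assumption 2.*** *For some $\gamma\in(0,2]$, we have $\Phi(\lambda t)\le C\lambda^\gamma\Phi(t)$ for all $\lambda,t\in(0,1]$.*

Assumption 2 holds for the following laws, after standardization. Computations of this kind are in Ibragimov and Has'minskii (1981).

| Innovation law | Order of $\Phi(t)$ for $0<t\le1$ |
|---|---|
| Finite Fisher information (normal, Laplace, logistic, Student, gamma with shape above 2) | $t^2$ |
| Gamma with shape 2 | $t^2\log(e/t)$ |
| Gamma with shape $p<2$ | $t^p$ |
| Uniform, exponential | $t$ |

The function $\Phi$ is even, continuous, at most 2 and positive away from the origin, and $\sqrt\Phi$ is subadditive. In particular, $\Phi(mt)\le m^2\Phi(t)$ for integers $m$, so that $\Phi(t)\ge ct^2$ on $[0,1]$. Together with Assumption 2, these facts give, for every $R$,

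$$\Phi(\lambda t)\le C_R(\lambda^\gamma+\lambda^2)\Phi(t),\qquad\lambda>0,\quad|t|\le R.\tag{2.1}$$

Thus $\ell^\Phi$ is a linear space.

**Theorem 2.1.** *Under Assumptions 1 and 2, the following are equivalent.*

(a) *There is $v\in\ell^\Phi$ such that $q:=\psi*v$ is finitely supported and not identically zero.*

(b) *$X$ is $\beta$-mixing.*

(c) *$X$ is mixing.*

(d) *$\mathcal T$ is trivial.*

(e) *$X$ is not deterministic.*

Condition (a) says that $\hat\psi=\hat q/\hat v$. The filter is then of ARMA type, with a finite moving average part and an autoregressive part in $\ell^\Phi$.

For a finite set $B$, define the linear subspace

$$Q_B:=\{\psi*v:\ v\in\ell^\Phi,\ \psi*v=0\text{ outside }B\}\subset\mathbb R^B,$$

and let $\Pi_B$ be the orthogonal projection of $\mathbb R^B$ onto it. In the terminology of Ghosh and Peres (2017), the next result separates the rigid and the tolerant parts of $X_B$.

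**Theorem 2.2.** *Under Assumptions 1 and 2, for every finite $B$, the vector $X_B-\Pi_BX_B$ is $\mathcal F_{B^c}$-measurable. The conditional law of $\Pi_BX_B$ given $\mathcal F_{B^c}$ is almost surely absolutely continuous with respect to Lebesgue measure on $Q_B$.*

Taking $B=\{0\}$ gives a nonlinear form of Kolmogorov's interpolation theorem: $X_0$ is a function of the other observations if and only if $1/\hat\psi$ is not the Fourier series of an element of $\ell^\Phi$.

**Corollary 2.1.** *Two densities satisfying Assumptions 1 and 2 have the same class of mixing filters if and only if the ratio of their Hellinger moduli is bounded away from zero and infinity on $(0,1]$. In particular, such a density has the same class as the normal density if and only if its Fisher information is finite.*

Assumptions 1 and 2 are in force in the following examples. Examples 2 and 3 and the corollary are verified in the Appendix.

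**Example 1.** If $\hat\psi$ is a ratio of trigonometric polynomials, then (a) holds with a finitely supported $v$. Every such spatial ARMA field is therefore $\beta$-mixing, even if one or both polynomials vanish on the torus. The same is true of the long-memory filters $\hat\psi=\Delta^{-\delta}$, where $\Delta(\omega):=\sum_k(1-\cos\omega_k)$ and $0<\delta<N/4$. Indeed, for a large integer $m$, the function $\hat v=\Delta^{m+\delta}$ is so smooth that $v\in\ell^\gamma\subset\ell^\Phi$.

**Example 2.** Let $N=2$. Let $\hat\psi=-1$ on the unit disc and $\hat\psi=1$ on the rest of $[-\pi,\pi]^2$. The $X_i$ are uncorrelated, and they are independent for normal innovations. For standardized gamma innovations with shape $p$, the field is $\beta$-mixing if $p>4/3$ and deterministic if $p\le4/3$. It is also deterministic for uniform innovations.

**Example 3.** Let $N=2$, and let $\hat\psi$ be infinitely differentiable and vanish on the unit circle. The coefficients decay faster than any power, so the decay condition of Hallin, Lu and Tran (2001) holds. Yet $X$ is deterministic for every $g$. This example also follows from the linear theory.

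## 3. The perturbation technique

Write $X_i=\lim_m\sum_{\|s\|\le m}\psi_{i-s}Z_s$. The limit exists almost surely and expresses $X$ as a fixed measurable function of $Z$. Adding $u\in\ell^2$ to $Z$ adds $\psi*u$ to $X$.

Suppose that $v\in\ell^2$ satisfies, for some $\gamma>0$,

$$q:=\psi*v\ne0\text{ is finitely supported},\qquad\sum_s\Phi(\lambda v_s)\le C(\lambda^\gamma+\lambda^2)\quad(\lambda>0).\tag{3.1}$$

By (2.1), condition (a) implies (3.1). Since $\hat\psi\hat v=\hat q$, we have $\hat v\ne0$ almost everywhere.

Let $\Lambda:=\{1,\dots,n\}^N$ and $\tau>0$. Take independent standard normal variables $G_j$, independent of $Z$, and put

$$Y_s:=Z_s+\tau\sum_{j\in\Lambda}v_{s-j}G_j,\qquad s\in\mathbb Z^N.$$

Filtering $Y$ by $\psi$ gives $X_i+\tau\sum_{j\in\Lambda}q_{i-j}G_j$, which equals $X_i$ at all but finitely many sites. Hence

$$\mathcal T\subset\sigma(Y)\quad\text{up to null sets}.\tag{3.2}$$

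The perturbation thus preserves the tail. We shall show that, for large $\tau$, it erases almost all information about the innovations in $\Lambda$.

Fix a finite Borel partition of $\mathbb R$ into cells of positive $g$-probability, and let $W_s$ be the cell containing $Z_s$. Denote mutual information by $I$, discrete entropy by $H$ and differential entropy by $h$. For a standard normal $G$ independent of $Z_0$, set

$$J(t):=I(G;Z_0+tG).$$

**Lemma 3.1.** *Let $F:=\{1,\dots,m\}^N$, where $m$ divides $n$. Then*

$$\frac{I(W_F;\mathcal T)}{|F|}\le\frac{I(W_\Lambda;Y_\Lambda)}{|\Lambda|}+\frac1{|\Lambda|}\sum_{j\in\Lambda}\sum_{s\notin\Lambda}J(\tau v_{s-j}).\tag{3.3}$$

**Proof.** Tile $\Lambda$ by translates of $F$. The corresponding blocks of $W$ are independent, conditional entropy is subadditive, and $\mathcal T$ is shift invariant. With (3.2), this gives

$$\frac{|\Lambda|}{|F|}I(W_F;\mathcal T)\le I(W_\Lambda;\mathcal T)\le I(W_\Lambda;Y_\Lambda)+I(W_\Lambda;Y_{\Lambda^c}\mid Y_\Lambda).$$

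The pair $(W_\Lambda,Y_\Lambda)$ is a function of $(Z_\Lambda,G_\Lambda)$, and $Z_\Lambda$ is independent of $(G_\Lambda,Y_{\Lambda^c})$. The last term is therefore at most $I(G_\Lambda;Y_{\Lambda^c})$. The $Y_s$ are conditionally independent given $G_\Lambda$, so this is at most $\sum_{s\notin\Lambda}I(G_\Lambda;Y_s)$. Finally, by the chain rule and the independence of the $G_j$,

$$I(G_\Lambda;Y_s)\le\sum_{j\in\Lambda}I(G_j;Y_s\mid G_{\Lambda\setminus\{j\}})=\sum_{j\in\Lambda}J(\tau v_{s-j}).\qquad\square$$

## 4. Proofs of Theorems 2.1 and 2.2

Assumption 1 holds throughout. Among the lemmas, only Lemma 4.6 uses Assumption 2. We first control the two terms on the right of (3.3).

**Lemma 4.1.** *Under (3.1), $h(Z_0)$ is finite and $\sum_sJ(\tau v_s)<\infty$ for every $\tau>0$.*

The proof is in the Appendix.

The next lemma uses two published results.

* **Zamir and Feder (1993).** Let $\xi$ have independent components with densities, finite variances and finite entropies. Let $\xi^*$ have independent normal components with the same entropies. Then $h(A\xi)\ge h(A\xi^*)$ for every matrix $A$ of full row rank.
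* **Tyrtyshnikov (1996).** Let $v\in\ell^2$, and let $\sigma_k$ be the singular values of $M:=(v_{s-j})_{s,j\in\Lambda}$. For continuous $f$ of compact support, $|\Lambda|^{-1}\sum_kf(\sigma_k)\to\int f(|\hat v|)\,d\mu$ as $n\to\infty$, where $\mu$ is the uniform probability on the torus.

By uniform approximation, the second result extends to continuous $f$ vanishing at infinity.

**Lemma 4.2.** *Under (3.1), there is $c_0\in(0,1]$, depending only on $g$ and the partition, such that*

$$\limsup_{n\to\infty}\frac{I(W_\Lambda;Y_\Lambda)}{|\Lambda|}\le\frac12\int\log\frac{1+\tau^2|\hat v|^2}{c_0+\tau^2|\hat v|^2}\,d\mu.\tag{4.1}$$

**Proof.** We have $Y_\Lambda=Z_\Lambda+\tau MG_\Lambda$. The normal law maximizes entropy for a given covariance matrix, so

$$h(Y_\Lambda)\le\tfrac12\log\det\{2\pi e(\mathrm{Id}+\tau^2MM^{\mathrm T})\}.$$

Next, $h(Z_0)=H(W_0)+\sum_wP(W_0=w)\,h(Z_0\mid W_0=w)$. The left side is finite by Lemma 4.1. Each conditional entropy is bounded above, because the conditional variances are finite. Hence they are all finite, and we may choose $c_0\in(0,1]$ so that each is at least $\frac12\log(2\pi ec_0)$.

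Given $W_\Lambda$, the components of $(Z_\Lambda,G_\Lambda)$ remain independent. The Zamir–Feder inequality with $A=(\mathrm{Id},\tau M)$ gives

$$h(Y_\Lambda\mid W_\Lambda)\ge\tfrac12\log\det\{2\pi e(c_0\mathrm{Id}+\tau^2MM^{\mathrm T})\}.$$

Subtracting, we obtain

$$I(W_\Lambda;Y_\Lambda)\le\frac12\sum_k\log\frac{1+\tau^2\sigma_k^2}{c_0+\tau^2\sigma_k^2}.$$

Tyrtyshnikov's theorem now yields (4.1). $\square$

**Lemma 4.3.** *Under (3.1), $\mathcal T$ is trivial.*

**Proof.** The last term of (3.3) equals

$$\sum_tJ(\tau v_t)\frac{|\{j\in\Lambda:j+t\notin\Lambda\}|}{|\Lambda|}.$$

It tends to zero as $n\to\infty$, by Lemma 4.1 and dominated convergence. Thus $I(W_F;\mathcal T)/|F|$ is bounded by the right side of (4.1), for every $\tau$. The integrand there lies between $0$ and $\log(1/c_0)$. It tends to zero almost everywhere as $\tau\to\infty$, since $\hat v\ne0$ almost everywhere.

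Hence $\mathcal T$ is independent of $W_F$. This holds for every partition and, by stationarity, for every cube $F$. So $\mathcal T$ is independent of $Z$, and therefore of itself. $\square$

To pass from tail triviality to $\beta$-mixing we need conditional densities. The Hellinger affinity between the laws of $Z$ and $Z+u$ is $\prod_s(1-\Phi(u_s)/2)$. It follows that

$$d_{\mathrm{TV}}(Z,Z+u)\le\Big(\sum_s\Phi(u_s)\Big)^{1/2}.\tag{4.2}$$

**Lemma 4.4.** *Let $B$ be finite. Let $u^1,\dots,u^k\in\ell^2$ be such that each $\psi*u^j$ vanishes outside $B$ and $\sum_s\Phi(\lambda u^j_s)\to0$ as $\lambda\to0$. Let $A:\mathbb R^B\to\mathbb R^r$ be linear, and suppose that the vectors $A(\psi*u^j)$ span $\mathbb R^r$. Then $AX_B$ has a conditional Lebesgue density given $\mathcal F_{B^c}$.*

**Proof.** Put $Z^\epsilon:=Z+\epsilon\sum_jG_ju^j$, with $G_j$ independent standard normal variables independent of $Z$. Since $\sqrt\Phi$ is subadditive,

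$$\sum_s\Phi\Big(\epsilon\sum_jG_ju_s^j\Big)\le k\sum_j\sum_s\Phi(\epsilon G_ju^j_s)\to0\quad\text{as }\epsilon\to0.$$

Apply (4.2) conditionally on the $G_j$. By bounded convergence, the law of $Z^\epsilon$ tends to that of $Z$ in total variation.

The field $X^\epsilon$ generated by $Z^\epsilon$ agrees with $X$ outside $B$. Moreover, $AX^\epsilon_B$ is the sum of $AX_B$ and a non-degenerate normal vector independent of $X$. The law of $(AX^\epsilon_B,X^\epsilon_{B^c})$ is thus absolutely continuous with respect to the product of Lebesgue measure and the law of $X_{B^c}$. This property is preserved under limits in total variation. $\square$

**Lemma 4.5.** *Under (3.1), $X$ is $\beta$-mixing.*

**Proof.** Let $B_r:=\{s:\|s\|\le r\}$. We first show that, for fixed $r$,

$$b(r,n):=\beta(B_r,B_n^c)\to0\quad\text{as }n\to\infty.\tag{4.3}$$

The restrictions to $B_r$ of the translates of $q$ span $\mathbb R^{B_r}$. Otherwise some non-zero $w$ supported in $B_r$ would satisfy $\hat w\,\overline{\hat q}=0$, which is impossible for non-zero trigonometric polynomials.

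Apply Lemma 4.4 to finitely many translates of $v$, with $A$ the restriction to $B_r$. For some finite $B\supset B_r$, the vector $X_{B_r}$ then has a conditional density $p(x)$ given $\mathcal F_{B^c}$. Once $B_n\supset B$,

$$b(r,n)=\frac12\int\mathrm E\big|\mathrm E[p(x)\mid\mathcal F_{B_n^c}]-\mathrm Ep(x)\big|\,dx.$$

The integrand tends to zero for almost every $x$, by Lemma 4.3 and reverse martingale convergence. It is bounded by the integrable function $2\mathrm Ep(x)$. This proves (4.3).

Now fix $k\ge1$ and $\epsilon>0$. Starting from $r_0=1$, choose $r_{j+1}\ge2r_j$ with $b(r_j,r_{j+1})\le\epsilon$. Let $|S|\le k$ and $\operatorname{dist}(S,T)>r_{k^2}$. There are fewer than $k^2$ distances between distinct points of $S$. So, for some $j<k^2$, none of them lies in $(r_j,r_{j+1}]$. The relation $\|s-s'\|\le r_j$ is then an equivalence relation on $S$.

Each class lies within distance $r_j$ of any one of its points. The other classes and $T$ lie at distance more than $r_{j+1}$ from that point. Separating the classes one at a time, we find that the joint law of the class vectors and $X_T$ is within $k\epsilon$ of the product of all their marginals. Likewise, the law of $X_S$ is within $k\epsilon$ of the product over the classes. Hence $\beta(S,T)\le2k\epsilon$.

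It follows that, for each $k$,

$$\beta_k(n):=\sup\{\beta(S,T):|S|\le k,\ \operatorname{dist}(S,T)\ge n\}\to0.$$

Put $\varphi(n):=\sup_k\beta_k(n)/k$. Then $\varphi(n)\le\max\{\beta_K(n),1/K\}$ for every $K$, so $\varphi$ decreases to zero. With this $\varphi$, (1.2) holds for $\beta$. $\square$

**Remark.** Lemma 4.5 also applies to some densities not covered by Assumption 2. If $g$ has bounded variation, then $\Phi(t)\le C|t|$. By Wiener's lemma, (3.1) then holds whenever $\psi\in\ell^1$ and $\hat\psi$ has no zeros.

The converse rests on the following lemma, proved in the Appendix.

**Lemma 4.6.** *Let Assumption 2 hold, and let $V$ be a finite-dimensional subspace of $\ell^2$. There is a Borel set $\Omega_0\subset\mathbb R^{\mathbb Z^N}$ with $P(Z\in\Omega_0)=1$ such that*

$$z,z'\in\Omega_0\ \text{ and }\ z'-z\in V\quad\Longrightarrow\quad z'-z\in\ell^\Phi.$$

Kakutani's theorem provides an exceptional null set for each fixed translate. The point of the lemma is that one null set serves for all of $V$.

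**Proof of Theorem 2.2.** For the second assertion, choose $u^j\in\ell^\Phi$ such that the $\psi*u^j$ form a basis of $Q_B$. By (2.1), Lemma 4.4 applies with $A=\Pi_B$.

For the first assertion, write $Z(u):=\sum_su_sZ_s$ and

$$V:=\{u\in\ell^2:\psi*u=0\text{ outside }B\}.$$

The orthogonal complement $V^\perp$ is the closed span of the arrays $(\psi_{j-s})_s$ with $j\notin B$. Hence $Z(u)$ is $\mathcal F_{B^c}$-measurable for every $u\in V^\perp$.

Suppose first that $\hat\psi$ vanishes on a set of positive measure. For $u\in V$, the trigonometric polynomial $\hat\psi\hat u$ vanishes on that set, so $\psi*u=0$. Then $(\psi_{i-s})_s\in V^\perp$ for every $i$, and all of $X_B$ is $\mathcal F_{B^c}$-measurable.

Otherwise $u\mapsto\psi*u$ is injective, and $\dim V\le|B|$. Let $e^1,\dots,e^d$ be an orthonormal basis of $V$. Each coordinate of

$$Z-\sum_kZ(e^k)e^k$$

has the form $Z(u)$ with $u\in V^\perp$, and is therefore $\mathcal F_{B^c}$-measurable.

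Let $Z'$ be a conditionally independent copy of $Z$ given $\mathcal F_{B^c}$, and let $X'$ be the field it generates. The displayed array is almost surely the same for $Z$ and $Z'$, so $Z'-Z\in V$. Both arrays belong to $\Omega_0$ almost surely. Lemma 4.6 gives $Z'-Z\in\ell^\Phi$, whence $X'_B-X_B\in Q_B$. Thus $X_B-\Pi_BX_B$ equals its conditionally independent copy. Its conditional law is therefore a point mass, as required. $\square$

**Proof of Theorem 2.1.** Condition (a) implies (3.1), and hence (b) and (d) by Lemmas 4.5 and 4.3. Since $2\alpha\le\beta$, (b) implies (c).

Suppose that $X$ is deterministic. As $X_0$ has a density, some event in $\mathcal F_{\{0\}}$ has probability $1/2$. This event belongs to $\mathcal T$, so (d) fails. It can also be approximated arbitrarily well by events in $\mathcal F_T$, with $T$ finite and arbitrarily far from the origin. Then (1.2) would force $\varphi\ge1/4$, so (c) fails. Thus each of (c) and (d) implies (e).

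Finally, if (a) fails, then $Q_B=\{0\}$ for every finite $B$. By Theorem 2.2, $X$ is deterministic. So (e) implies (a). $\square$

## Appendix

***Proof of Lemma 4.1.*** Let $g_\sigma$ be the density of $Z_0+\sigma G$, and write $g_\pm:=g(y\pm\sigma G)$. Differentiating the normal kernel and using the symmetry of $G$,

$$g_\sigma'(y)=\frac1{2\sigma}\mathrm E[G(g_+-g_-)].$$

Since $\mathrm E(\sqrt{g_+}+\sqrt{g_-})^2\le4g_\sigma(y)$, the Cauchy–Schwarz inequality gives

$$g_\sigma'(y)^2\le\sigma^{-2}g_\sigma(y)\,\mathrm E\big[G^2(\sqrt{g_+}-\sqrt{g_-})^2\big].$$

The Fisher information of $g_\sigma$ therefore satisfies $\mathcal I(g_\sigma)\le\sigma^{-2}\mathrm E[G^2\Phi(2\sigma G)]$.

De Bruijn's identity states that $\frac d{d\sigma}h(Z_0+\sigma G)=\sigma\mathcal I(g_\sigma)$ for $\sigma>0$; it holds whenever the variance is finite (Barron 1986). Hence, for $0<\epsilon<|t|$,

$$h(Z_0+tG)-h(Z_0+\epsilon G)\le\int_0^{|t|}\mathrm E[G^2\Phi(2\sigma G)]\frac{d\sigma}\sigma=:\bar J(t).\tag{A.1}$$

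Substituting $\sigma=r|v_s|$ and using (3.1), we obtain

$$\sum_s\bar J(\tau v_s)=\int_0^\tau\mathrm E\Big[G^2\sum_s\Phi(2r|G|v_s)\Big]\frac{dr}r\le C\int_0^\tau(r^\gamma+r^2)\frac{dr}r<\infty.$$

Relative entropy with respect to the standard normal law is weakly lower semicontinuous, and second moments converge as $\epsilon\to0$. So $h(Z_0)\ge\limsup_{\epsilon\to0}h(Z_0+\epsilon G)$. Taking $t=\tau v_s\ne0$ in (A.1) shows that $h(Z_0)>-\infty$, while finite variance gives $h(Z_0)<\infty$. Finally, $J(t)=h(Z_0+tG)-h(Z_0)\le\bar J(t)$. $\square$

***Proof of Lemma 4.6.*** Let $\Gamma$ be the orthogonal projection of $V$ whose kernel is $V\cap\ell^\Phi$. We may assume $\Gamma\ne0$. Put $d:=\dim V$, and let $|\cdot|$ denote Lebesgue measure on $V$.

Fix a positive integer $R$. Let $\Theta$ be uniform on the ball of radius $R$ in $V$ and independent of $Z$. We first show that $\Gamma\Theta$ is a function of $Z+\Theta$. No constant below depends on $n$.

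*Step 1: Hellinger balls.* Define

$$D_n(u):=\Big(\sum_{\|s\|\le n}\Phi(u_s)\Big)^{1/2},\qquad L_n(u):=\prod_{\|s\|\le n}\frac{g(Z_s+u_s)}{g(Z_s)}.$$

The function $D_n$ is continuous, even and subadditive. The product formula for the affinity gives

$$\mathrm E\sqrt{L_n(u)}\le e^{-D_n(u)^2/2},\qquad\mathrm E|L_n(u)-L_n(u')|\le2D_n(u-u').\tag{A.2}$$

By (2.1),

$$D_n(\lambda u)\le C\lambda^{\gamma/2}D_n(u),\qquad0<\lambda\le1,\quad\|u\|\le4R.\tag{A.3}$$

Let $K:=\{u\in V:\|u\|\le2R\}$, $K_r:=\{u\in K:D_n(u)\le r\}$ and $m_n:=|K_1|>0$. For $0<\eta\le r$, (A.3) shows that $c(\eta/r)^{2/\gamma}K_r\subset K_\eta$. With $\kappa:=2d/\gamma$, this gives

$$|K_r|\le C(r/\eta)^\kappa|K_\eta|.\tag{A.4}$$

*Step 2: the likelihood away from zero.* For an integer $k\ge1$, put

$$A_k:=K_{k+1}\setminus K_k,\qquad\eta:=k^{-\kappa-4},\qquad A_k':=A_k+K_\eta.$$

On $A'_k$ we have $k-1\le D_n\le k+2$. By (A.3), $A_k'\subset2K_{Ck}$. Hence (A.4) gives

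$$|A_k|\le|A_k'|\le Ck^\kappa m_n,\qquad|K_\eta|\ge c\eta^\kappa m_n.$$

Start from the inequality

$$L_n(u)\le\sqrt{L_n(u)L_n(u+w)}+|L_n(u)-L_n(u+w)|.$$

Averaging over $w\in K_\eta$ and integrating over $u\in A_k$, we find

$$\int_{A_k}L_n\le\frac1{|K_\eta|}\Big(\int_{A_k'}\sqrt{L_n}\Big)^2+U_k,$$

where $U_k\ge0$ and $\mathrm EU_k\le2\eta|A_k|$ by (A.2). Taking square roots and using (A.2) again,

$$\mathrm E\Big(\frac1{m_n}\int_{A_k}L_n\Big)^{1/2}\le C\eta^{-\kappa/2}k^\kappa e^{-(k-1)^2/2}+C(\eta k^\kappa)^{1/2}\le Ck^{-2}.$$

The square root is subadditive, so summing over shells gives

$$\mathrm E\Big(\frac1{m_n}\int_{K\setminus K_k}L_n\Big)^{1/2}\le\frac Ck.$$

For $\epsilon>0$, the compact set $E_\epsilon:=\{u\in K:\|\Gamma u\|\ge\epsilon\}$ does not meet $\ell^\Phi$. On this set $D_n$ increases to infinity pointwise, and hence uniformly by Dini's theorem. For each $k$ we thus have $E_\epsilon\subset K\setminus K_k$ when $n$ is large. Consequently,

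$$\frac1{m_n}\int_{E_\epsilon}L_n\to0\quad\text{in probability}.\tag{A.5}$$

*Step 3: the posterior law.* Given $(Z_s+\Theta_s)_{\|s\|\le n}$, the posterior density of $\Theta$ at $\theta$ is proportional to $L_n(\Theta-\theta)$ on $\{\|\theta\|\le R\}$. The posterior mass of $\{\theta:\|\Gamma(\Theta-\theta)\|\ge\epsilon\}$ is therefore at most

$$\int_{E_\epsilon}L_n\Big/\int_{\|\theta\|\le R}L_n(\Theta-\theta)\,d\theta.$$

Let $0<\lambda<1/2$. If $\|\Theta\|\le(1-2\lambda)R$, the denominator is at least $\int_{\lambda K_1}L_n$. On $\lambda K_1$ we have $\mathrm E|L_n-1|\le C\lambda^{\gamma/2}$, by (A.2) and (A.3). By Markov's inequality, the denominator is at least $\lambda^dm_n/2$ outside an event of probability at most $C\lambda^{\gamma/2}+2d\lambda$. Since $\lambda$ is arbitrary, (A.5) shows that the posterior mass tends to zero in probability.

Let $\Theta_n'$ be drawn from the posterior law, conditionally independently of $\Theta$. Then $\Gamma(\Theta-\Theta'_n)\to0$ in probability. Being bounded, it also tends to zero in mean square. Its mean square is twice the mean square error of the posterior mean of $\Gamma\Theta$. Hence $\Gamma\Theta=\chi_R(Z+\Theta)$ almost surely, for some Borel map $\chi_R$.

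*Step 4: one null set.* Let $\Omega_R$ be the set of arrays $z$ such that $\chi_R(z+\theta)=\Gamma\theta$ for almost every $\theta\in V$ with $\|\theta\|\le R$. By Fubini's theorem, $\Omega_R$ is Borel and $P(Z\in\Omega_R)=1$. Put $\Omega_0:=\bigcap_{R\ge1}\Omega_R$.

Suppose that $z,z'\in\Omega_0$ and $u:=z'-z\in V$. Take $R>\|u\|$. The set of $\theta$ with $\|\theta\|\le R$ and $\|\theta+u\|\le R$ has positive measure. For almost every such $\theta$,

$$\Gamma\theta=\chi_R(z'+\theta)=\chi_R(z+u+\theta)=\Gamma(u+\theta).$$

Thus $\Gamma u=0$, that is, $u\in\ell^\Phi$. $\square$

***Proof of Corollary 2.1.*** Comparable moduli define the same space $\ell^\Phi$, and hence the same mixing filters.

Conversely, suppose that $\Phi_1/\Phi_2$ is unbounded on $(0,1]$. Choose $t_m\in(0,1]$ with $\Phi_1(t_m)\ge2^m\Phi_2(t_m)$. Form a sequence $(b_k)_{k\ge1}$ by repeating each $t_m$ exactly $\lceil1/\Phi_1(t_m)\rceil$ times. Then $\sum\Phi_1(b_k)=\infty$ and $\sum\Phi_2(b_k)<\infty$. In particular, $\sum b_k^2<\infty$. Define real arrays $a,\psi\in\ell^2$ by

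$$\hat a(\omega):=1+2\mathrm i\sum_kb_k\sin(2^k\omega_1),\qquad\hat\psi:=1/\hat a.$$

This is legitimate because $|\hat a|\ge1$.

Since $a\in\ell^{\Phi_2}$, the second density gives a mixing field. If $\psi*v=q$ is finitely supported and $q_t\ne0$, then $v=q*a$. For large $k$, the value of $v$ at $t+(2^k,0,\dots,0)$ is $q_tb_k$. By (2.1), $v\notin\ell^{\Phi_1}$, so the first density gives a deterministic field.

For the last assertion, finite Fisher information means that $\sqrt g$ has a weak derivative in $L^2$. This is equivalent to $\Phi(t)=O(t^2)$, and the bound $\Phi(t)\ge ct^2$ on $[0,1]$ always holds. $\square$

***Verification of Examples 2 and 3.*** A non-zero trigonometric polynomial $\hat q$ has only finitely many zeros on the unit circle. To see this, note that $\theta\mapsto\hat q(\cos\theta,\sin\theta)$ is entire. At $\theta=\theta_0+\mathrm iy$, its term with index $s$ has modulus

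$$|q_s|\exp\{(s_1\sin\theta_0-s_2\cos\theta_0)\sinh y\}.$$

If $\tan\theta_0$ is irrational, a single term dominates as $y\to\infty$. The function is therefore not identically zero.

In Example 3, $|\hat\psi(\omega)|\le C\,|\|\omega\|-1|$. So $\hat q/\hat\psi$ fails to be square integrable near any point of the circle where $\hat q\ne0$. Thus (a) fails.

In Example 2, $\hat\psi^2=1$, so $\psi*v=q$ is equivalent to $v=q*\psi$. The standard Bessel expansion for the Fourier transform of a disc gives, with $c_1\ne0$,

$$\psi_s=c_1\|s\|^{-3/2}\cos(\|s\|-3\pi/4)+O(\|s\|^{-5/2}).$$

Hence $\psi\in\ell^r$ for all $r>4/3$, and (a) holds with $v=\psi$ when $p>4/3$.

Now let $q\ne0$ be finitely supported. For fixed $t$, $\|s-t\|=\|s\|-t\cdot s/\|s\|+O(\|s\|^{-1})$. Therefore

$$(q*\psi)_s=c_1\|s\|^{-3/2}\,|\hat q(s/\|s\|)|\cos\vartheta_s+O(\|s\|^{-5/2}),$$

where $\vartheta_s:=\|s\|-3\pi/4-\arg\hat q(s/\|s\|)$.

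Choose a sector in which $s_1/\|s\|\ge1/2$ and $|\hat q(s/\|s\|)|$ is bounded away from zero. In this sector, with $s':=s+(1,0)$, we have $\vartheta_{s'}-\vartheta_s=s_1/\|s\|+o(1)$. This stays away from the multiples of $\pi$, so the two cosines cannot both be small. For large $s$ in the sector,

$$|(q*\psi)_s|+|(q*\psi)_{s'}|\ge c\|s\|^{-3/2}.$$

It follows that $q*\psi\notin\ell^{4/3}$. Thus (a) fails for gamma innovations with $p\le4/3$ and for uniform innovations. $\square$
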